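# Resource Pooling Without Popularity Information: A Sharp Threshold for the Gain from Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ caches placed in front of a broadcasting central server. In a time-slot, each cache serves at most $a$ requests and outputs at most one file's worth of data, and several caches may pool their resources to serve one request. We ask what pooling is worth when the caches are filled with no information about content popularity. The catalog has at least $m$ long files. The placement may be randomized, and it is judged on the worst popularity profile chosen independently of its randomness.

Let $\rho<1$ be the number of requests per cache, and let $\mu<1$ be the fraction of the total memory that one copy of the catalog would fill. For large $m$, the best uncoded server rate is $\Theta(m/a)$. We show that coding improves on this order, as $a$ grows, if and only if $\rho+\mu\le1$. The converse covers nonlinear placement and coded broadcasts. If $\rho+\mu<1$ and there are at least $e^{a^2}$ files per cache, the optimal rate is $me^{-\Theta(a)}$. These results rest on a sharp tradeoff between storage and download for codes with an unbounded number of disjoint recovery sets.

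## I. Introduction

A cache in a content delivery system has limited memory, limited output bandwidth, and a limited number of simultaneous connections. Reddy, Moharir and Karamchandani [1] introduced a model with all three limits. They used it to study *resource pooling*, in which one request is served by several caches. When popularity follows a known Zipf law with parameter below one and the catalog fits in the caches, they showed that the server rate decays exponentially in the number $a$ of connections per cache.

That analysis uses the popularity profile to decide how many copies of each file to store. However, a file may become popular only after the caches have been filled. We therefore ask the following question: *how much does pooling help if the placement must work for every popularity profile?*

Without coding, the answer is simple. A file stored a bounded number of times can reach only $O(a)$ users through the caches. If the requests fall on about $m/a$ files, the server has to transmit a constant fraction of them. The exponential gain becomes a factor of $a$.

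Coding across files might do better, since it can give a file many disjoint recovery sets at little cost in memory. The obstacle is bandwidth. A user who decodes from many coded files normally downloads all of them, whereas in this model an average user can download only $1/\rho$ files' worth of data.

We determine exactly when this obstacle can be overcome. The criterion is the sum of two loads: the fraction $\rho$ of the bandwidth needed to deliver the requests, and the fraction $\mu$ of the memory needed to hold the catalog. For example, suppose the caches can hold the catalog twice. If $\rho>1/2$, plain striping is order-optimal among all policies. If $\rho\le1/2$, coding beats every uncoded policy by a factor that grows without bound with $a$.

## II. Related Work

Replication under service constraints is studied in [1], [2] for known popularity, and in [3] for popularity that is learned from the requests. Coded chunks are used for load balancing in [4]. The work in [5] compares replicas with XORs under a random demand vector. There, an XOR recovery loads every node of the recovery set in full.

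Disjoint recovery sets are the subject of batch codes [6], codes with availability [7], and PIR codes and their array versions [8], [9]. High-rate locally decodable codes [10] supply many such sets at constant storage overhead. When whole file-sized symbols are downloaded, however, the download must grow at least logarithmically in the number of sets [11]. Blocki and Zhang [12] recently obtained constant rate and constant amortized download for *relaxed* decoders. Such decoders may abort, and they do not provide disjoint recovery sets. We know of no earlier code in which the number of disjoint recovery sets is unbounded while storage and download both stay bounded.

Our construction uses two known ideas. The first is the polynomial bound of Golovnev and Haviv [13] on the minrank of generalized Kneser graphs. The second is retrieval through products of Reed–Solomon codewords, as in coded private information retrieval [14]. Our converse adapts the layered entropy argument of priority encoding transmission and multilevel diversity coding [15], [16]. It also uses conditional copies of random variables, as in [17]. The exponential lower bound uses the sampling argument of Katz and Trevisan [11].

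Sections III–V give the setting, notation and tools. Section VI states the results, Section VII concludes, and Section VIII contains the proofs.

## III. Setting

We use the system of [1], with coding allowed and popularity unknown. There are $m$ caches and $n=cm$ files $W_1,\dots,W_n$, where $c\ge1$. The files are independent uniform strings over a finite field. They are long enough that a policy may choose the field and subdivide them freely. Lengths and entropies are measured in units of one file.

### A. Storage Model

Cache $j$ stores a function $Z_j$ of the files, of length at most $k$, where $k>c$. We call
$$\mu=\frac{c}{k}=\frac{n}{mk}\in(0,1)$$
the *memory load*. A policy may use a random seed, which is independent of the files and the requests and is known to all parties during delivery.

### B. Request Model

A batch consists of $r=\rho m$ requests, where $\rho\in(0,1)$. They are drawn independently from a profile $p=(p_1,\dots,p_n)$. The profile is arbitrary and is unknown at placement. It does not depend on the seed.

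### C. Service Model

After seeing the batch, the central server broadcasts one message, which may be any function of the files. The length of this message is the *rate*. Each cache then sends individual messages to at most $a$ users, with total length at most $1$. These messages are functions of its content and of the broadcast. All lengths, and the assignment of users to caches, depend only on the batch and the seed.

Each user must decode its file exactly from the broadcast and the messages addressed to it. A policy is *uncoded* if it only stores and sends symbols of the files.

### D. Goal

We study
$$R^*=\inf_{\text{policies}}\ \sup_p\ \mathbb E[\text{rate}],$$
and the same quantity $R^*_{\rm unc}$ for uncoded policies. We also study $a^*$, the least $a$ for which some policy serves *every* batch without using the server.

### E. Contributions

*Case $\rho+\mu>1$.* Every policy has rate $\Omega(m/a)$ for large $m$, which uncoded striping attains. Moreover, $a^*=\Theta(m)$.

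*Case $\rho+\mu<1$.* A linear policy has rate $o(m/a)$, where first $m$ and then $a$ tend to infinity. Moreover, $a^*=o(m)$. For large enough catalogs we obtain matching bounds: the rate is $me^{-\Theta(a)}$, and $a^*=\Theta(\ln m)$.

## IV. Notations

| Symbol | Meaning |
|---|---|
| $m,\ n=cm,\ r=\rho m$ | numbers of caches, files and requests |
| $k,\ a$ | memory and number of connections per cache |
| $\mu=c/k$ | memory load |
| $K,\ D$ | storage per file and download per request of a code |
| $[J]$ | the set $\{1,\dots,J\}$ |

Unless stated otherwise, $C$ and $\delta$ denote positive constants that depend only on $\rho$ and $\mu$. They may change between statements. "For large $m$" means for $m$ above a threshold that depends on $a,c,\rho,\mu$.

## V. Preliminaries

We use three standard facts.

**Fact 1** (Chernoff–Hoeffding bounds). Let $S$ be a sum of independent variables in $[0,b]$ with $\mathbb ES\le\theta$, and let $0<\eta\le1$. Then $\mathbb P(S>(1+\eta)\theta)\le e^{-\eta^2\theta/(3b)}$. Also,
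$$\sum_{i\le(1-\eta)h/2}\binom hi\le2^he^{-\eta^2h/2}.$$

**Fact 2** ([18, Theorem 4]). The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement. In particular, second-moment bounds and the first bound of Fact 1 carry over to sampling without replacement.

**Fact 3** (Han's inequality [19]). For random variables $V_1,\dots,V_J,U$, the average of $H((V_j)_{j\in I}\mid U)/d$ over the $d$-element sets $I\subseteq[J]$ is non-increasing in $d$.

The following definition isolates the coding problem.

**Definition.** An *$(L,K,D,\varepsilon)$-system* for $n$ files consists of the following.

- Node contents $Z_j$ and side information $X$, all functions of the files, with $\sum_jH(Z_j)\le Kn$ and $H(X)\le\varepsilon n$.
- For each file $i$, pairwise disjoint and possibly empty sets of nodes $B_{i,1},\dots,B_{i,L}$.
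- For each node $j$ in one of the sets of file $i$, a message $Y_{i,j}$ that is a function of $(Z_j,X)$.

We require that $W_i$ be a function of $X$ and $(Y_{i,j})_{j\in B_{i,l}}$ for every $l$, and that $\sum_{i,j}H(Y_{i,j})\le DLn$.

Thus $D$ bounds the average download from one recovery set.

## VI. Main Results and Discussion

### A. Uncoded policies

**Theorem 1.** *For all $\rho,\mu\in(0,1)$ and large $m$,*
$$\delta m/a\le R^*_{\rm unc}\le Cm/a.$$

The upper bound is attained by striping each file over a random group of $a$ caches and broadcasting the most requested files of each group.

### B. Loads with $\rho+\mu>1$

**Proposition 1.** *Let $K,D\ge1$ with $1/K+1/D>1$. There are $L$ and $\varepsilon>0$, depending only on $K$ and $D$, such that no $(L,K,D,\varepsilon)$-system exists, for any number of files and nodes.*

**Theorem 2** (Lower bound). *If $\rho+\mu>1$, then $R^*\ge\delta\lfloor\delta m/a\rfloor$ for all $m$, $a$ and $c\ge1$.*

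*Remark 1.* The intuition is as follows. Reveal the nodes in random order, and suppose that every file becomes decodable once a fraction $\theta$ of them has been revealed. The revealed nodes must hold the whole catalog, so $1/K\le\theta$. If a file has very many recovery sets, the part of any one set revealed before that moment is of almost no use. The remaining part must carry the whole file, so $1/D\le1-\theta$. The proof has to handle files that are revealed gradually and through nonlinear functions.

### C. Loads with $\rho+\mu\le1$

The condition in Proposition 1 is sharp.

**Proposition 2.** *Let $K,D>1$ with $1/K+1/D<1$. There is a constant $C_0=C_0(K,D)$ with the following property. For every power of two $w\ge2$, there are an integer $h\le C_0\ln w$ and a linear code that stores $w^h$ files on $wh$ nodes such that:*

1. *each node stores at most $Kw^h/(wh)$ units;*
2. *for each file, the nodes can be partitioned into $w$ sets of size $h$, and the file can be decoded from any one set by downloading at most $D/h$ units from each of its nodes.*

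In particular, $(w,K,D,0)$-systems exist for arbitrarily large $w$.

The code stores each file once, in Reed–Solomon form, and adds a small number of parities. A recovery set for a file can compute the sum of that file and many interfering files from the parities. Almost every node in the set holds a share of each interfering file. The nodes can therefore cancel the interference jointly, using one short message each.

**Theorem 3.**

*(a) (Upper bound) If $\rho+\mu<1$, then for large $m$,*
$$R^*\le C\,\frac ma\,\exp\!\Big(-\delta\min\big\{a,\sqrt{\ln(ac)}\big\}\Big).$$

*(b) (Lower bound) For all $\rho,\mu\in(0,1)$ and all $m$, $a$ and $c\ge1$,*
$$R^*\ge\delta\lfloor me^{-Ca}\rfloor.$$

For fixed $c,\rho,\mu$, put $\mathcal R(a)=\limsup_{m\to\infty}R^*/m$.

**Corollary 1.**

1. *For every fixed $c\ge1$, we have $a\mathcal R(a)\to0$ as $a\to\infty$ if and only if $\rho+\mu\le1$.*
2. *If $\rho+\mu<1$ and $c\ge e^{a^2}$, then $\delta e^{-Ca}\le\mathcal R(a)\le Ce^{-\delta a}$.*

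So for large catalogs, an exponential gain from pooling is available without any popularity information when $\rho+\mu<1$. When $\rho+\mu>1$, the gain is only linear, whatever the size of the catalog.

### D. Serving every batch from the caches

**Theorem 4.** *Let $n\ge m\ge2$.*

*(a) If $\rho+\mu>1$, then $\delta m\le a^*\le m$.*

*(b) If $\rho+\mu<1$, then*
$$\delta\ln m\le a^*\le C\max\big\{\ln m,\ me^{-\delta\sqrt{\ln n}}\big\}.$$
*In particular, $a^*=o(m)$. Also, $a^*=\Theta(\ln m)$ once $\ln n$ exceeds a large enough constant multiple of $(\ln m)^2$.*

The policies in Theorem 4 are deterministic.

## VII. Conclusions and Future Work

When popularity is unknown, coding changes the order of the gain from pooling exactly when the bandwidth load and the memory load sum to at most one. The results are asymptotic. The constants are large, and we make no claim about systems of practical size.

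Two questions remain open. First, for fixed $c$ and $\rho+\mu<1$, our bounds place $\mathcal R(a)$ between $e^{-O(a)}$ and $a^{-1}e^{-\Omega(\sqrt{\ln a})}$, and we do not know its order. Second, Theorem 4 does not cover the line $\rho+\mu=1$.

## VIII. Proofs

### A. Proof of Theorem 1

The following lemma turns a scheme for a small cluster into a policy for the whole system.

**Lemma 1.** *Let $\rho'>\rho$ and $\mu'>\mu$. There are $M_0$ and $C$, depending only on $\rho,\rho',\mu,\mu'$, such that the following holds. Suppose that $M\ge M_0$ caches can store $\lfloor\mu'Mk\rfloor$ files and serve every batch of at most $\rho'M$ requests on their own. Then for all sufficiently large $m$, some policy has expected rate at most $Cm/M$ on every batch. This policy is uncoded if the scheme for $M$ caches is uncoded.*

*Proof.* Form $P=\lfloor m/M\rfloor$ groups of $M$ caches. Pad the catalog to $P\lceil n/P\rceil$ files, and distribute it equally among the groups, uniformly at random.

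Put $\theta=r/P$, and fix $\eta\in(0,1]$ with $(1+\eta)\rho<\rho'$. As $m\to\infty$, we have $n/P\to\mu Mk$ and $\theta\to\rho M$. If $M_0>1/(\mu'-\mu)$, then for large $m$,
$$\lceil n/P\rceil\le\mu'Mk\qquad\text{and}\qquad(1+\eta)\theta\le\rho'M.$$

Fix a batch and a group. For $j\ge0$, call a file *$j$-heavy* if it has more than $\theta2^{-j}$ requests. At most $2^jP$ files are $j$-heavy. Let $N_j$ be the number of $j$-heavy files in the group, and let $S_j$ be the number of requests for the other files of the group. By Facts 1 and 2,
$$\mathbb EN_0\le1,\qquad \mathbb EN_j^2\le2\cdot4^j,\qquad \mathbb P(S_j>(1+\eta)\theta)\le e^{-\eta^22^j/3}.$$

Let $j^*$ be the least $j$ with $S_j\le(1+\eta)\theta$. It exists because $S_j=0$ for large $j$. The server broadcasts the $j^*$-heavy files of the group, and the group serves its remaining requests. By the Cauchy–Schwarz inequality,
$$\mathbb EN_{j^*}\le1+\sum_{j\ge1}\mathbb E\big[N_j\mathbf 1\{S_{j-1}>(1+\eta)\theta\}\big]\le1+\sum_{j\ge1}2^{j+1}e^{-\eta^22^{j-1}/6}.$$
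The series converges. Summing over the $P$ groups proves the lemma. ∎

*Proof of Theorem 1.* For the upper bound, apply Lemma 1 with $M=a$ and $\rho'=\mu'=1$. Each file is cut into $M$ equal parts, one per cache, which meets all the constraints. If $a<M_0$, use the trivial bound $r\le M_0m/a$.

For the lower bound, put $K=1/\mu$ and $s=\lfloor r/(8Ka)\rfloor$. The total memory is $Kn$, so some $s$ files occupy at most $Ks$ units in expectation over the seed. By Markov's inequality, in expectation at least half of their symbols are stored on at most $2K$ caches. The caches can deliver such a symbol to at most $2Ka$ users.

Let $p$ be uniform on these $s$ files. The number of requests for each of them is binomial with mean at least $8Ka\ge8$. By Chebyshev's inequality it exceeds $2Ka$ with probability at least $3/4$, independently of the seed. Hence the expected rate is at least $3s/8$. ∎

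### B. Proof of Proposition 1

Choose an integer $J$ with $1+1/J<1/K+1/D$. Let $\eta,\varepsilon>0$ be small constants, to be fixed at the end. Put
$$N_0=\lceil J/\eta\rceil,\qquad V=\lceil N_0(D+1)/\eta\rceil,\qquad s_v=2^{(J+1)v}N_0,\qquad L=s_V+1.$$
Suppose that an $(L,K,D,\varepsilon)$-system exists. Write $W=(W_1,\dots,W_n)$ and $D_i=L^{-1}\sum_jH(Y_{i,j})$. The average of the $D_i$ is at most $D$.

Give each node an independent uniform color in $[J]$. Independently, put the $L$ sets of each file in uniformly random order. *From now on, every entropy and mutual information is conditioned on $X$ and on these random choices.*

For $I\subseteq[J]$, let $Z^I$ denote the contents of the nodes whose colors lie in $I$. For a fixed file $i$, let $Y_l^I$ denote the messages from the nodes of its $l$-th set whose colors lie in $I$.

The sets of one file are disjoint, so they are colored independently. This gives the following symmetry.

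**(S)** For distinct $l_1,\dots,l_s$, the joint entropy of $Y_{l_1}^{I_1},\dots,Y_{l_s}^{I_s}$, with or without $W_i$, depends only on $i$ and the multiset of sizes $|I_1|,\dots,|I_s|$.

**Step 1: Saturation.** Fix $i$. By the chain rule,
$$\sum_{N=1}^{N_0}\sum_{d=1}^JI\big(W_i;Y_{N+1}^{[d]}\mid Y_1^{[d]},\dots,Y_N^{[d]}\big)\le J.$$
Hence there is an $N=N_i\in[N_0]$ such that $A_{i,d}=(Y_1^{[d]},\dots,Y_N^{[d]})$ satisfies
$$I\big(W_i;Y_{N+1}^{[d]}\mid A_{i,d}\big)\le\eta\qquad(0\le d\le J).\tag{1}$$
Here $A_{i,0}$ is empty. Put
$$G_{i,d}=I(W_i;A_{i,d}),\qquad G_d=\frac1n\sum_iG_{i,d},\qquad\Delta_d=G_d-G_{d-1}\ge0.$$
Since $A_{i,J}$ and $X$ determine $W_i$, and $H(X)\le\varepsilon n$,
$$\sum_{d=1}^J\Delta_d=G_J\ge1-\varepsilon.\tag{2}$$

**Step 2: The download.** Fix $i$. Abbreviate $Y^I=Y_{N+1}^I$, $Y=Y^{[J]}$ and $A_d=A_{i,d}$. Define
$$\Phi_d=\frac{H(Y\mid Y^{[d]},A_d)}{J-d}\quad(0\le d<J),\qquad\Phi_J=0.$$
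Since $A_d$ is part of $A_{d+1}$,
$$(J-d)\Phi_d=H(Y\mid Y^{[d]},A_{d+1})+I(Y;A_{d+1}\mid Y^{[d]},A_d).$$

The first term equals $\sum_{v=d}^{J-1}H(Y^{[v+1]}\mid Y^{[v]},A_{d+1})$. By (S) and submodularity, these summands are non-increasing in $v$. Hence the first term is at least $(J-d)\Phi_{d+1}$.

Since $Y$ and $X$ determine $W_i$, the second term is at least
$$H(W_i\mid Y^{[d]},A_d)-H(W_i\mid Y^{[d]},A_{d+1})\ge G_{i,d+1}-G_{i,d}-\eta,$$
where we used (1).

Therefore $\Phi_d-\Phi_{d+1}\ge(G_{i,d+1}-G_{i,d}-\eta)/(J-d)$. Sum over $d$, use $J\Phi_0=H(Y)\le D_i$, and average over $i$. This gives
$$D+J^2\eta\ \ge\ \sum_{d=1}^J\frac{J\,\Delta_d}{J+1-d}.\tag{3}$$

**Step 3: Auxiliary variables.** We construct variables $U_{i,d}$ with two properties. Each carries as much information about $W_i$ as $A_{i,d}$ does. Each is also nearly a noisy function of $Z^I$, simultaneously for all sets $I$ of size $d$.

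Fix $i$ and $d\in[J]$. For $0\le s<L$, let
$$f(s)=H\big(Y_{s+1}^{[d]}\mid Y_1^{[d]},\dots,Y_s^{[d]}\big),$$
and let $f'(s)$ be the same quantity conditioned also on $W_i$. By (S), both functions are non-increasing. Moreover, $0\le f'\le f\le D_i$ and $\sum_s(f(s)-f'(s))\le1$. Hence
$$\sum_{v=0}^{V-1}\big(f(s_v)-f'(s_{v+1})\big)=f(s_0)-f(s_V)+\sum_{v=1}^V\big(f(s_v)-f'(s_v)\big)\le D_i+1.$$
Choose $v<V$ with $f(s_v)-f'(s_{v+1})\le(D_i+1)/V$.

For each $I\subseteq[J]$ of size $d$, reserve $s_v$ indices $l>N$, using disjoint indices for different $I$. This is possible because $N+2^Js_v\le s_{v+1}<L$. Let $Q_I$ be the tuple of the $Y_l^I$ over the indices reserved for $I$, and let $Q=(Q_I)_I$. By (S) and the chain rule,
$$H(A_{i,d}\mid Q_I)\le Nf(s_v),\qquad H(A_{i,d}\mid W_i,Q)\ge Nf'(s_{v+1}).$$

For each coloring and ordering, draw $U_{i,d}$ from the conditional law of $A_{i,d}$ given $(X,W_i,Q)$. Make these draws independently for different pairs $(i,d)$, given $W$. Then $(U_{i,d},X,W_i,Q)$ has the same law as $(A_{i,d},X,W_i,Q)$, and $H(U_{i,d}\mid W)=H(A_{i,d}\mid W_i,Q)$. Since $Q_I$ is a function of $(Z^I,X)$, we obtain, for every $I$ of size $d$,
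$$I(W_i;U_{i,d})=G_{i,d},\qquad H(U_{i,d}\mid Z^I)-H(U_{i,d}\mid W)\le\frac{N_0(D_i+1)}V.\tag{4}$$

**Step 4: The storage.** Let $U_d=(U_{i,d})_{i\in[n]}$, and let $U_{\le d}$ and $U_{<d}$ be the corresponding tuples. Put $F_d=I(W;U_{\le d})/n$ and $F_0=0$. By (4),
$$nF_d\ge H(W)-\sum_iH(W_i\mid U_{i,d})\ge(1-\varepsilon)n-\sum_i(1-G_{i,d}).$$
Thus $F_d\ge G_d-\varepsilon$.

For $|I|=d$, conditional independence and (4) give
$$I(W;U_d\mid Z^I,U_{<d})\le\sum_i\big(H(U_{i,d}\mid Z^I)-H(U_{i,d}\mid W)\big)\le\eta n.$$
Since $Z^I$ is a function of $W$, it follows that
$$I(Z^I;U_d\mid U_{<d})\ge n(F_d-F_{d-1}-\eta).\tag{5}$$

Let $\Psi_d$ be the average of $H(Z^I\mid U_{<d})/d$ over the sets $I$ of size $d$, and let $\Psi_{J+1}=0$. Write
$$H(Z^I\mid U_{<d})=H(Z^I\mid U_{\le d})+I(Z^I;U_d\mid U_{<d}).$$
Apply Fact 3 to the first term and (5) to the second. This gives
$$\Psi_d\ge\Psi_{d+1}+\frac{n(F_d-F_{d-1}-\eta)}d.$$

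We have $\Psi_1\le Kn/J$. Also, $\sum_d(F_d-F_{d-1})/d$ is a convex combination of $F_1,\dots,F_J$, so replacing each $F_d$ by $G_d$ increases it by at most $\varepsilon$. Summing over $d$ yields
$$K+J\varepsilon+J^2\eta\ \ge\ \sum_{d=1}^J\frac{J\,\Delta_d}d.\tag{6}$$

**Step 5: Conclusion.** Apply the Cauchy–Schwarz inequality to (6) and to (3):
$$\frac{G_J^2}{K+J\varepsilon+J^2\eta}+\frac{G_J^2}{D+J^2\eta}\le\sum_d\Delta_d\frac dJ+\sum_d\Delta_d\frac{J+1-d}J=\Big(1+\frac1J\Big)G_J.$$
Divide by $G_J$ and use (2). For $\varepsilon$ and $\eta$ small enough in terms of $K$ and $D$, this contradicts the choice of $J$. ∎

### C. Proofs of Theorem 2 and Theorem 3(b)

We first extract a system from any policy with a small rate.

**Lemma 2.** *Let $D>1/\rho$ and $0<\varepsilon<1$. There are $\delta_1,C_1>0$, depending only on $\rho,D,\varepsilon$, such that the following holds for every $L\ge1$. Put $s=\lfloor\delta_1m/(aL^2)\rfloor$. If $R^*<\varepsilon s/4$, then there is an $(L,1/\mu,D,\varepsilon)$-system with $\sum_{i,l}|B_{i,l}|\le C_1aLn$.*

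*Proof.* Choose $\eta\in(0,1/2)$ so that $D_0=(1+\eta)/((1-\eta)\rho)$ satisfies $(1+2\eta)D_0\le D$. Take $\delta_1\le\eta$, so that $1\le s\le\eta n$. Cover the catalog by $g=\lceil n/s\rceil$ sets of $s$ files each. Then $gs\le(1+\eta)n$.

Take a policy whose expected rate is below $\varepsilon s/4$ for every profile. Run it once for each of the $g$ sets, with the uniform profile on that set, using the same seed each time. Put $T=(1-\eta)r/s$. Call a file of a set *short* if it has fewer than $T$ requests in the batch of that set. By Chebyshev's inequality, this has probability at most $s/(\eta^2r)$.

We can therefore fix the seed and the $g$ batches so that the broadcasts and the short files have total length at most
$$g\Big(\frac{\varepsilon s}4+\frac{s^2}{\eta^2r}\Big)\le\Big(\frac\varepsilon2+\frac{2\delta_1}{\eta^2\rho}\Big)n.$$
Place all of them in $X$.

Assign each file to one set that contains it. If the file is short there, let all its recovery sets be empty. Otherwise, pick $L$ of its users in that batch, independently and uniformly. Let $B_{i,l}$ be the set of caches that serve the $l$-th pick. Define three totals over all files and picks:

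- $\Lambda_1$ is the length of the cache messages sent to the picks;
- $\Lambda_2=\sum_{i,l}|B_{i,l}|$;
- $\Lambda_3$ is the length of those messages whose sender also serves another pick of the same file.

In one batch, the caches send at most $m$ units over at most $am$ connections. Each user is chosen in a given pick with probability at most $1/T$. A given cache serves a given pick with probability at most $a/T$. Since $gm/T\le D_0n$,
$$\mathbb E\Lambda_1\le D_0Ln,\qquad\mathbb E\Lambda_2\le aD_0Ln,\qquad\mathbb E\Lambda_3\le\frac{aL}T\,D_0Ln.$$

Divide each $\Lambda$ by its bound, and add the three ratios with weights $1,\eta,\eta$. For some choice of the picks, this sum is at most $1+2\eta$. For that choice,
$$\Lambda_1\le DLn,\qquad\Lambda_2\le\frac D\eta\,aLn,\qquad\Lambda_3\le\frac D\eta\cdot\frac{aL^2}T\,n\le\frac{2D\delta_1}{\eta\rho}\,n.$$

Add the messages counted by $\Lambda_3$ to $X$, and delete their senders from the corresponding sets. The sets of each file are now disjoint, and each of them still determines the file together with $X$. For small enough $\delta_1$, we have $H(X)\le\varepsilon n$. The total storage is at most $mk=n/\mu$. ∎

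*Proof of Theorem 2.* Choose $D>1/\rho$ with $\mu+1/D>1$. Take $L$ and $\varepsilon<1$ from Proposition 1 with $K=1/\mu$. The system in Lemma 2 cannot exist, so
$$R^*\ge\frac\varepsilon4\Big\lfloor\frac{\delta_1m}{aL^2}\Big\rfloor.\qquad∎$$

*Proof of Theorem 3(b).* Use Lemma 2 with $D=2/\rho$ and $\varepsilon=1/16$. Put $b=4C_1a$, $\theta=\mu/8$ and $L=\lceil2\theta^{-b}\rceil$. Suppose that the system of Lemma 2 exists. By two applications of Markov's inequality, at least $n/2$ files each have at least $L/2$ recovery sets of size at most $b$.

Reveal $X$, and reveal each node independently with probability $\theta$. Each of these files is then determined with probability at least $1-(1-\theta^b)^{L/2}>1/2$. The files are independent, so the expected entropy revealed is at least $n/4$. But it is at most $\varepsilon n+\theta n/\mu=3n/16$, a contradiction. Hence
$$R^*\ge\frac1{64}\Big\lfloor\frac{\delta_1m}{aL^2}\Big\rfloor\ge\frac1{64}\lfloor me^{-Ca}\rfloor.\qquad∎$$

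### D. Proof of Proposition 2

**Parameters.** Put $\eta=(1-1/K-1/D)/3$ and $K'=(1/K+\eta)^{-1}<K$. Let $h$ be the least integer with $h\ge1/\eta$ and
$$4hw\,e^{-\eta^2h/2}\le K-K'.\tag{7}$$
Then $h\le C_0\ln w$. Put
$$\ell_1=\lceil h/K'\rceil,\qquad\ell_2=\lceil h/D\rceil,\qquad\lambda=h+1-\ell_1-\ell_2,\qquad g=\lfloor(h-\lambda)/2\rfloor.$$
We have $\lambda\ge2\eta h-1\ge\eta h$, and so $0\le g\le(1-\eta)h/2$.

Work over a prime field with more than $h+\ell_1\ell_2$ elements. Fix distinct field elements $\alpha_j$ for $j\in[h]$ and $\beta_{s,l}$ for $s\in[\ell_1]$, $l\in[\ell_2]$. A file is an $\ell_1\times\ell_2$ array of field elements.

Let $\mathbb G$ be the additive group $\mathbb F_2^{\log_2w}$. Index the files by $x\in\mathbb G^h$ and the nodes by $(j,z)\in[h]\times\mathbb G$. The recovery sets of file $x$ will be
$$B_{x,\tau}=\{(j,x_j+\tau):j\in[h]\},\qquad\tau\in\mathbb G.$$
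These $w$ sets partition the nodes.

**Placement of shares.** For an array $A$ and $l\in[\ell_2]$, let $\phi_{A,l}$ be the polynomial of degree less than $\ell_1$ with $\phi_{A,l}(\beta_{s,l})=A(s,l)$ for all $s$. The *$j$-th share* of $A$ is $(\phi_{A,l}(\alpha_j))_{l\in[\ell_2]}$. It has length $1/\ell_1$.

Node $(j,x_j)$ stores the $j$-th share of $W_x$. The shares use $h/\ell_1\le K'$ units per file.

**Placement of parities.** For $u\in\{0,1\}^h$, write $|u|$ for its weight and $\tau u=(u_1\tau,\dots,u_h\tau)\in\mathbb G^h$. For each $\tau\ne0$, the files split into *cubes* $\{x^0+\tau u:u\in\{0,1\}^h\}$. Fix a base point $x^0$ in each cube.

For each $\pi\in\{0,1\}$ and each $S\subseteq[h]$ with $|S|\le g$, form the parity
$$\sum_{\substack{u:\ |u|\equiv\pi\ (\mathrm{mod}\ 2)\\ u_j=1\ \text{for all }j\in S}}W_{x^0+\tau u}.$$
Store all the parities of the cube on each of the $2h$ nodes $(j,x^0_j)$ and $(j,x_j^0+\tau)$, $j\in[h]$.

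By Fact 1, a cube of $2^h$ files has at most $2\cdot2^he^{-\eta^2h/2}$ parities. Over all $\tau$, the parities therefore use at most $4hwe^{-\eta^2h/2}$ units per file. All nodes store the same amount, so (7) proves property 1.

**A decoding identity.** Define a field-valued function on $\{0,1\}^h$ by
$$f(u)=\begin{cases}\displaystyle\prod_{i=1}^g\Big(1-\frac{|u|}{2i}\Big),&|u|\text{ even},\\[2mm]0,&|u|\text{ odd}.\end{cases}$$
Then $f(0)=1$. If $u\ne0$ and $f(u)\ne0$, then $|u|\ge2g+2>h-\lambda$.

Fix a file $x$ and $\tau\ne0$. Write $x=x^0+\tau u^0$, where $x^0$ is the base point of its cube, and put
$$V_x=\sum_uf(u)\,W_{x+\tau u}=\sum_uf(u^0\oplus u)\,W_{x^0+\tau u}.$$
The weight $|u^0\oplus u|=\sum_j(u_j^0+u_j-2u_j^0u_j)$ is an affine function of $u$. So, as a function of $u$, the coefficient $f(u^0\oplus u)$ is the indicator of $|u|\equiv|u^0|\pmod2$ times a multilinear polynomial of degree at most $g$. It follows that $V_x$ is a linear combination of the parities of the cube. Every node of $B_{x,\tau}$ can therefore compute $V_x$ and all its shares.

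We now have
$$W_x=V_x-\sum_{u\ne0}f(u)\,W_{x+\tau u}.$$
Node $(j,x_j+\tau)$ stores the $j$-th share of $W_{x+\tau u}$ whenever $u_j=1$. We have thus written
$$W_x=\sum_\nu\gamma_\nu A_\nu,\tag{8}$$
with known coefficients $\gamma_\nu$, and with the following property. For each $\nu$ there is a set $E_\nu\subseteq[h]$ of size at most $\lambda$ such that, for every $j\notin E_\nu$, the $j$-th node of $B_{x,\tau}$ knows the $j$-th share of $A_\nu$. For $\tau=0$, such a representation holds trivially, with the single term $W_x$.

**Delivery.** For each $\nu,s,l$, let $\psi_{\nu,s,l}$ be a polynomial of degree at most $\lambda+\ell_2-1$ that

- vanishes at $\alpha_j$ for $j\in E_\nu$,
- vanishes at $\beta_{s,l'}$ for $l'\ne l$, and
- equals $1$ at $\beta_{s,l}$.

For $s\in[\ell_1]$, put
$$\Theta_s=\sum_\nu\sum_{l=1}^{\ell_2}\gamma_\nu\,\psi_{\nu,s,l}\,\phi_{A_\nu,l}.$$
Its degree is at most $\lambda+\ell_2+\ell_1-2=h-1$.

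The $j$-th node of $B_{x,\tau}$ can compute $\Theta_s(\alpha_j)$, because every share that it lacks is multiplied by zero. It sends these $\ell_1$ symbols, which amount to $1/\ell_2\le D/h$ units. The user interpolates each $\Theta_s$ from its $h$ values. By (8),
$$\Theta_s(\beta_{s,l})=\sum_\nu\gamma_\nu A_\nu(s,l)=W_x(s,l).$$
This proves property 2. ∎

### E. Proof of Theorem 3(a)

**Lemma 3.** *Let $\rho',\mu'>0$ with $\rho'+\mu'<1$. There is $\delta_0=\delta_0(\rho',\mu')>0$ such that the following holds. Let $M\ge2$, $k\ge1$ and*
$$2\le t\le\min\Big\{\frac{\delta_0M}{\ln M},\ e^{\delta_0\sqrt{\ln(Mk)}}\Big\}.$$
*Then $M$ caches of size $k$ can store $\lfloor\mu'Mk\rfloor$ files and serve every batch of at most $\rho'M$ requests on their own. Each cache sends at most one unit and serves at most $2M/t$ requests.*

*Proof.* Choose $K,D>1$ and $\eta\in(0,1)$ with
$$1/K+1/D<1,\qquad(1+\eta)K\mu'\le1-\eta,\qquad(1+\eta)D\rho'\le1-\eta.$$
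Let $w$ be the power of two in $(t/2,t]$, and take the code of Proposition 2.

If $\delta_0$ is small, the hypothesis forces $M$ to be large, and
$$wh\le C_0\delta_0M\le\eta M,\qquad w^h\le(Mk)^{C_0\delta_0^2}\le\eta\mu'Mk.$$
Form $b=\lfloor M/(wh)\rfloor$ blocks of $wh$ caches, so that $bwh\ge(1-\eta)M$.

Pad the number of files to a multiple of $w^h$, and cut each file into $b$ equal parts. Encode the $v$-th parts on the $v$-th block, $w^h$ files at a time. Each cache stores at most
$$\frac{K(1+\eta)\mu'Mk}{bwh}\le k\ \text{ units}.$$

Given a batch, let each request choose one of its $w$ recovery sets independently and uniformly, and use that set in every block. A given node is used by a given request with probability $1/w$. By Fact 1, the probability that it is used more than $(1+\eta)\rho'M/w$ times is at most
$$e^{-\eta^2\rho'M/(3w)}\le M^{-\eta^2\rho'/(3\delta_0)}<1/M,$$
provided $\delta_0$ is small. Hence some choice of sets respects this limit at every node.

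With that choice, each cache serves at most $M/w\le2M/t$ requests, and it sends at most
$$\frac{(1+\eta)\rho'M}w\cdot\frac D{bh}\le1\ \text{ unit}.\qquad∎$$

*Proof of Theorem 3(a).* Fix $\rho'>\rho$ and $\mu'>\mu$ with $\rho'+\mu'<1$. Put $\delta=\delta_0/8$ and
$$t=\exp\big(\delta\min\{a,\sqrt{\ln(ac)}\}\big).$$
Choose $a_0\ge\max\{M_0,2\}$ such that $\ln a\le\delta a$ for all $a\ge a_0$. If $a<a_0$ or $t<2$, then $t$ is bounded by a constant, and Theorem 1 gives the claim.

Otherwise, put $M=\lfloor at/2\rfloor$. Then $M\ge a$, $M\ge at/4$ and $\ln M\le2\delta a$. Therefore $\delta_0M/\ln M\ge t$. Also, $Mk\ge ac$, so $t\le e^{\delta_0\sqrt{\ln(Mk)}}$. Lemma 3 applies, and it uses at most $2M/t\le a$ connections per cache. For large $m$, Lemma 1 now gives
$$R^*\le\frac{Cm}M\le\frac{4Cm}{at}.\qquad∎$$

### F. Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Part 2 follows from Theorem 3, since $c\ge e^{a^2}$ implies $\sqrt{\ln(ac)}\ge a$. Part 1 follows from Theorem 2 when $\rho+\mu>1$, and from Theorem 3(a) when $\rho+\mu<1$.

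Suppose now that $\rho+\mu=1$. Fix $k_1\in(c,k)$. For a rational $\xi\in(0,1)$, put $k_2=(k-\xi k_1)/(1-\xi)$, so that $k_2>k$. Split every file into two parts, of lengths $\xi$ and $1-\xi$, and divide each cache between the parts:

- the first parts get memory $\xi k_1$, output $\xi$, and $\lfloor a/2\rfloor$ connections;
- the second parts get memory $(1-\xi)k_2$, output $1-\xi$, and $\lfloor a/2\rfloor$ connections.

After rescaling, these are two instances of our problem with the same $\rho$ and $c$. Their memory loads are $c/k_1<1$ and $c/k_2<\mu$. Use the policy of Theorem 1 for the first and the policy of Theorem 3(a) for the second. This gives $\limsup_{a\to\infty}a\mathcal R(a)\le C'\xi$, where $C'$ does not depend on $\xi$. Letting $\xi\to0$ completes the proof. ∎

*Proof of Theorem 4.* Striping every file over all the caches shows that $a^*\le m$.

If $\rho+\mu>1$, Theorem 2 gives $R^*>0$ whenever $a\le\delta m$. This proves (a). Similarly, Theorem 3(b) gives $R^*>0$ whenever $e^{Ca}\le m$. This proves the lower bound in (b).

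For the upper bound in (b), take $\rho'=\rho$, $\mu'=\mu$ and $M=m$ in Lemma 3, with
$$t=\min\Big\{\frac{\delta_0m}{\ln m},\ e^{\delta_0\sqrt{\ln n}}\Big\}.$$
If $t\ge2$, the lemma gives $a^*\le2m/t$. If $t<2$, the same bound follows from $a^*\le m$. ∎
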